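\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gh}{\underline{\gamma}}
\newcommand{\risk}{\mathfrak{M}}

\begin{document}
\mainmatter
\title{DATELINE without Calibration: Sharp Minimax Rates for Known and Unknown Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{DATELINE without Calibration}
\institute{}
\maketitle

\begin{abstract}
Crowds are a common source of $k$-ary preferences, and the DATELINE model describes each worker by an uncertainty vector that blurs a Plackett-Luce choice. Its minimax theory has two gaps. First, the upper and lower bounds do not match, and the upper bound needs a log-concavity property that can fail. Second, the uncertainty vector is assumed to be known. For a known worker and shuffled lists, we determine the minimax rate in the Laplacian semi-norm for every hypergraph, list length, sample size and uncertainty vector. For $W$ unknown workers who each answer at least two random lists of a fixed length $k\ge3$, we show that the squared Euclidean minimax risk for $d$ objects has order
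$\min\{d,\,1+(d^2+d^{3/2}W^{1/2})/\Gamma\}$,
where $\Gamma$ is the quality-weighted number of answers. We also determine the rate for scores of a given norm, above a constant. One estimator attains these rates with no logarithmic loss, no initial guess and no honest majority.
\end{abstract}

\section{Introduction}
Peer grading, product ranking and the evaluation of language models all turn many small comparisons into one global score vector. When the comparisons follow the Bradley-Terry or Plackett-Luce model, the attainable accuracy has been studied in detail \cite{hajek,shah,vojnovic}, including its fine dependence on the comparison graph \cite{hendrickx,chen23}.

Real workers deviate from these models, each in a different way. CrowdBT \cite{chen13} gives every worker a probability of flipping a pairwise answer. Han's DATELINE \cite{han} treats $k$-ary preferences through an uncertainty vector, and comes with minimax bounds for the first choice in each list. For pairs with a single flipping probability, Suh, Tan and Zhao \cite{suh} found the sample complexity of top-$K$ recovery when that probability is known, and a larger upper bound when it is not. Known randomized-response noise is also studied in private estimation \cite{chowdhury,xusun}. A different family of models gives each worker an unknown temperature. For it there are convergence guarantees for iterative algorithms \cite{jin,shejole} and fixed-dimensional asymptotics \cite{xutan}.

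Two issues remain for DATELINE. First, the bounds of \cite{han} do not identify how the risk depends on the worker or on $k$. Second, they take the uncertainty vector as given, although in practice it has to be learned from the same answers. We know of no earlier matching bounds on the cost of doing so.

In this paper we address both issues. For the first, we show that worker quality is measured by the squared distance of the uncertainty vector from the uniform vector. A convex estimator improves the upper bound of \cite{han} by a factor of order at least $k^2$ and needs no log-concavity (Theorems~\ref{thm:L} and~\ref{thm:two}). For the second, we determine the minimax rate when all uncertainty vectors are unknown (Theorem~\ref{thm:main}, our main result). For well-spread scores and workers who give $m$ answers of quality $\gamma$ each, not knowing the workers costs a factor of order $1+1/(m\gamma)$. The key step is an inequality showing that lists of three or more objects separate the scale of the scores from the quality of the crowd (Lemma~\ref{lem:rigid}).

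Section~\ref{sec:setting} describes the setting. Section~\ref{sec:model} reviews DATELINE and the limits of its guarantees. Section~\ref{sec:est} constructs the estimators, Section~\ref{sec:theory} states their rates, and Section~\ref{sec:end} concludes. The proofs are in the appendix.

\begin{table}[t]
\centering
\begin{tabular}{cl}
\hline
Notation & Explanation\\ \hline
$d,\ k,\ W$ & number of objects, list length, number of workers\\
$N_w$ & number of lists answered by worker $w$\\
$\theta_a,\ \lambda_a=e^{\theta_a}$ & log-score and score of object $a$\\
$z(S)$ & $\sum_{a\in S}z_a$, for $z\in\R^d$ and a set $S$ of objects\\
$\eta_w$ & uncertainty vector of worker $w$\\
$u,\ M$ & $\one/k\in\R^k$ and $I-\one\one^\top/k$\\
$\gamma,\ \gh,\ \Gamma$ & quality, harmonic quality, crowd quality\\
$|z|$ & $\|z\|_2/\sqrt d$, for $z\in\R^d$\\ \hline
\end{tabular}
\vskip 0.1in
\caption{Notation used throughout.}
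\label{tab}
\end{table}

\section{New setting: Uncalibrated crowds}\label{sec:setting}
Table~\ref{tab} collects our notation. Let $2\le k\le d$ and fix $B>0$. In DATELINE the log-scores are the outputs of a neural network. As in the guarantees of \cite{han}, we treat them as a free vector, and we take it in the usual parameter set \cite{shah}
\[
\Theta=\{\theta\in\R^d:\ \one^\top\theta=0,\ \|\theta\|_\infty\le B\}.
\]
Worker $w$ receives $N_w$ ordered lists of $k$ distinct objects and reports one winner from each. We observe the lists, the answers and who gave them. Answers are independent given the lists. We consider three designs.
\begin{itemize}
\item \emph{Fixed lists}: the objects and their order are arbitrary and deterministic.
\item \emph{Shuffled lists}: the sets of objects are arbitrary and deterministic, and each is shown in an independent uniformly random order.
\item \emph{Random lists}: the lists are independent and uniformly distributed.
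\end{itemize}
We call the crowd \emph{calibrated} if the uncertainty vectors are known to the estimator, and \emph{uncalibrated} otherwise.

\section{DATELINE model}\label{sec:model}
\subsection{A channel perspective}
Index positions by $\mathbb Z_k=\{0,\dots,k-1\}$. An uncertainty vector is a probability vector $\eta=(\eta^j)_{j\in\mathbb Z_k}$. Given a list $(a_0,\dots,a_{k-1})$ with underlying set $S$, the worker reports a position $Y$ with law
\begin{equation}\label{eq:model}
\Pr(Y=y)=\sum_{j\in\mathbb Z_k}\eta^j\,\frac{\lambda_{a_{y+j}}}{\lambda(S)} .
\end{equation}
This is the first-stage function $G$ of \cite{han}, evaluated at the cyclic shifts of the list. Let $E$ be the $d\times k$ matrix with columns $e_{a_0},\dots,e_{a_{k-1}}$, let $p$ be the softmax map on $\R^k$, and put $A_{yl}=\eta^{l-y}-1/k$. Then $A\one=A^\top\one=0$, and $Y$ has law $u+Ap(E^\top\theta)$. The eigenvalues of the circulant matrix $A^\top A$ on $\one^\perp$ are $|\hat\eta(s)|^2$, $1\le s<k$, where $\hat\eta(s)=\sum_j\eta^je^{2\pi\mathrm{i}js/k}$.

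\begin{definition}
The \emph{quality} $\gamma$ and the \emph{harmonic quality} $\gh$ of a worker are the arithmetic and harmonic means of these $k-1$ eigenvalues. By Parseval's identity,
\[
\gamma=\tfrac{k}{k-1}\|\eta-u\|_2^2\in[0,1].
\]
The \emph{crowd quality} is $\Gamma=\sum_wN_w\gamma(\eta_w)$. We use the convention $1/0=\infty$.
\end{definition}

\subsection{Deficiency of the existing guarantees}\label{sec:def}
Besides assuming calibration, the guarantees of \cite{han} have the following limits.
\begin{itemize}
\item The upper bound needs $-\nabla^2\log G\succeq H_G$ with $\mu_2(H_G)>0$, where $\mu_2$ is the second smallest eigenvalue. At equal scores this Hessian is $M/k-\diag(\eta)+\eta\eta^\top$. For $k\ge3$ and $\eta=(\frac12,\frac12,0,\dots,0)$ it annihilates $\one$, and its quadratic form at $e_0-e_1$ is $2/k-1<0$. So no such $H_G$ exists.
\item When $H_G$ exists, evaluating that Hessian on the Fourier basis gives $\mu_2(H_G)\le\gh/k$. Also $\nabla\log G=\eta-u$ at equal scores. The Laplacian upper bound $k^2\sup\|\nabla\log G\|_2^2(d-1)/(\mu_2(H_G)^2N_w)$ is therefore at least $k^3(k-1)(d-1)/(N_w\gh)$.
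\item The lower bound depends on the worker through $1/\max_j\eta^j\le k$. The correct factor $1/\gamma$ is never smaller, and diverges as the worker approaches a spammer.
\end{itemize}

\section{Estimation with and without calibration}\label{sec:est}
\subsection{Debiased labels}\label{sec:convex}
Consider one calibrated worker with displayed lists $E_1,\dots,E_N$, sets $S_i$ and answers $Y_i$. Suppose that object $a$ occurs in $n_a\ge1$ lists. Put
\[
(\gamma_\star,\tilde Y_i)=
\begin{cases}
(\gamma,\ \gamma^{-1}E_iA^\top e_{Y_i})&\text{for shuffled lists},\\
(\gh,\ E_iA^\dagger e_{Y_i})&\text{for fixed lists}.
\end{cases}
\]
Let $\tilde\theta$ minimize the convex function
\begin{equation}\label{eq:loss}
\mathcal L(\vartheta)=\sum_{i=1}^N\Big\{\log\sum_{a\in S_i}e^{\vartheta_a}-(E_iu+\tilde Y_i)^\top\vartheta\Big\}
\end{equation}
over the vectors in $[-B,B]^d$ supported on $H=\{a:n_a>k/\gamma_\star\}$. We output $\tilde\theta$ minus its mean, or $0$ if $\gamma_\star=0$. Correcting a loss for known label noise is a standard idea \cite{natarajan,chowdhury,xusun}. Shuffling lets us use $A^\top$ in place of an inverse, so singular channels are allowed.

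\subsection{Rank-one measurements}
Now take random lists. Rotate each list so that the reported winner comes first, and call the result $b=(b_0,\dots,b_{k-1})$, where $b_j=a_{Y+j}$. Write $\E_0$ for expectation over a uniform list $b$ with set $S$. Let $\mathcal H$ be the space of functions $g(a,S)$, for $a\in S$ and $S$ of size $k$, that satisfy $\sum_{a\in S}g(a,S)=0$. Give it the inner product
\[
\langle g,g'\rangle=\E_0\,g(b_0,S)g'(b_0,S)
\]
and the corresponding norm $\|\cdot\|$. For $z\in\R^d$ put $(\iota z)(a,S)=z_a-z(S)/k$. These functions form a subspace $\mathcal A$ of dimension $d-1$, with orthogonal projection $\Pi$. Define
\begin{gather*}
f_\theta(a,S)=k\lambda_a/\lambda(S)-1,\qquad x_\theta=\Pi f_\theta,\qquad h_\theta=f_\theta-x_\theta,\\
G_g(b)=\sqrt{\tfrac{k-1}k}\,\big(g(b_j,S)\big)_{j\in\mathbb Z_k},\qquad
\beta_w=\sqrt{\tfrac k{k-1}}\,(\eta_w-u).
\end{gather*}
An answer of worker $w$ satisfies $\E G_g=\langle g,f_\theta\rangle\beta_w$ (Lemma~\ref{lem:one}). Thus products of two answers of one worker reveal $f_\theta$ up to a factor, whatever errors that worker makes. A similar rank-one structure underlies spectral methods for crowd labelling \cite{ghosh,karger}. We learn the direction of $x_\theta$ first, and then recover the missing factor from the interaction term $h_\theta$.

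\subsection{The uncalibrated estimator}\label{sec:alg}
Group the answers of worker $w$ into $\lfloor N_w/2\rfloor$ pairs, and send each pair independently to one of $15$ folds chosen uniformly. If fold $l$ receives $n_{wl}\ge1$ pairs from $w$, let $U_{wl}(g)$ be $n_{wl}^{-1/2}$ times the sum of $G_g$ over their first members. Define $V_{wl}(g)$ in the same way from their second members. Sums over $w$ omit workers with $n_{wl}=0$.

The constants $\epsilon,\ell_0,C_0,C_1$ depend only on $k$ and $B$, and are chosen in Appendix~A3. Put $\Delta=d+\sqrt{dW}$ and $\ell=\ell_0+\sqrt{W/d}$. For each integer $j$ with $1\le2^j\le6\sqrt d$, take a maximal $\epsilon$-separated subset of $\{g\in\mathcal A:\|g\|=1,\|g\|_\infty\le2^j\}$, and let $\mathcal N$ be the union of these subsets. One \emph{run} uses three folds, numbered $1,2,3$.
\begin{enumerate}
\item \emph{Pilot.} Let $\hat g$ maximize
\[
Q(g)=\sum_w\min\Big\{U_{w1}(g)^\top V_{w1}(g),\ \max\{\ell,\ C_0n_{w1}/\|g\|_\infty^2\}\Big\}
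\]
over $\mathcal N$, and put $\hat T=Q(\hat g)$. If $\hat T\le C_1\Delta$, return $0$.
\item \emph{Direction.} For $l=2,3$ define $Z_l\in\mathcal H$ by $\langle Z_l,g\rangle=\sum_wU_{wl}(\hat g)^\top V_{wl}(g)$. Let $\hat v=\Pi Z_2/\|\Pi Z_2\|$ if this is defined and within $8\epsilon$ of $\hat g$. Otherwise let $\hat v=\hat g$.
\item \emph{Scale.} Put $\delta=(\hat T+W)^{1/2}/\hat T$ and $\hat m=(Z_3-\Pi Z_3)/\langle Z_3,\hat v\rangle$, with $\hat m=0$ if the denominator vanishes. For every nonzero integer multiple $\rho_j=j\delta$ with $|\rho_j|\le k+\delta$, let $\theta^{(j)}$ minimize $\|x_\vartheta-\rho_j\hat v\|$ over $\vartheta\in\Theta$. Return the $\theta^{(j)}$ that minimizes
\[
\|x_{\theta^{(j)}}-\rho_j\hat v\|^2+\|h_{\theta^{(j)}}/\rho_j-\hat m\|^2 .
\]
\end{enumerate}
Perform five runs on disjoint folds. Output the result whose Euclidean distance to its second nearest neighbour among the other four is smallest. This last step is the metric median of Nemirovski and Yudin; see \cite{hsu}.

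\section{Theoretical guarantees}\label{sec:theory}
\subsection{Prerequisites}
\begin{definition}
In the setting of Section~\ref{sec:convex}, let
\[
L=\frac kN\sum_{i=1}^NE_iME_i^\top,\qquad \|z\|_L^2=z^\top Lz,\qquad
\Phi(t)=\frac kN\sum_{a=1}^d\min\Big\{n_a,\frac kt\Big\}.
\]
Let $\risk_L$ and $\risk_2$ denote $\inf_{\hat\theta}\sup_{\theta\in\Theta}$ of $\E\|\hat\theta-\theta\|_L^2$ and of $\E\|\hat\theta-\theta\|_2^2$ under calibration.
\end{definition}
The matrix $L$ is the Laplacian of \cite{shah,han}, and it does not depend on the order within lists. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $B$ in Theorems~\ref{thm:L} and~\ref{thm:two} and their proofs. Elsewhere they depend only on $k$ and $B$.

\subsection{Minimax rates in $L$ semi-norm}
The first result, proved in Appendix~A1, holds at every sample size.
\begin{theorem}\label{thm:L}
\textbf{(Calibrated rates in $L$ semi-norm)} Let $k$, $\eta$ and the sets $S_i$ be arbitrary.
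(1) The estimator of Section~\ref{sec:convex} gives $\risk_L\le C\Phi(\gamma)$ for shuffled lists and $\risk_L\le C\Phi(\gh)$ for fixed lists.
(2) In both designs, $\risk_L\ge c\Phi(\gamma)$.
(3) If $\gh>0$ and $k-1$ divides $d-1$, there is a family of fixed lists whose repetition gives $\liminf_{N\to\infty}N\risk_L\ge k^2(d-1)/\gh$.
\end{theorem}

\begin{remark}
Since $\Phi(t)\le k^2d/(Nt)$, part (1) gains a factor of order at least $k^2$ over the bound in Section~\ref{sec:def}. For shuffled lists the rate is $\Phi(\gamma)$, which equals $k^2d/(N\gamma)$ once every $n_a\ge k/\gamma$. Fixed lists have the same rate whenever $\gh\asymp\gamma$, for instance if $k\le3$ or $\max_j\eta^j\ge2/3$. By part (3), a fixed order can otherwise cost the whole factor $\gamma/\gh$.
\end{remark}

\subsection{Minimax rates in $\ell_2$-norm}
The next result, proved in Appendix~A2, is also our benchmark for uncalibrated crowds.
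\begin{theorem}\label{thm:two}
\textbf{(Calibrated rates in $\ell_2$-norm)}
(1) For fixed or shuffled lists with $\mu_2(L)>0$,
\[
c\,d\min\Big\{1,\frac d{N\gamma}\Big\}\le\risk_2\le\frac{Ck^2}{\mu_2(L)}\min\Big\{1,\frac d{N\gamma_\star}\Big\}.
\]
(2) For a calibrated crowd and random lists, $\risk_2\asymp\min\{d,d^2/\Gamma\}$.
\end{theorem}

\subsection{Minimax rates for uncalibrated crowds}
For random lists, $\Theta'\subseteq\Theta$ and $\Gamma_0>0$, define
\[
\risk(\Theta',\Gamma_0)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta'}\ \sup_{\eta_1,\dots,\eta_W:\,\Gamma\ge\Gamma_0}\E\|\hat\theta-\theta\|_2^2 ,
\]
where the estimator may be randomized. Put $\Theta_r=\{\theta\in\Theta:r/2\le\|\theta\|_2\le r\}$ and
\[
\psi(r,\Gamma)=\min\Big\{r^2,\ \frac{d^2}{\Gamma}\Big(1+\frac{dW}{r^2\Gamma}\Big)\Big\}.
\]
Here $\E L=\frac{k(k-1)}{d-1}(I-\one\one^\top/d)$, so rates in the semi-norm of $\E L$ follow by rescaling. Our main result is proved in Appendix~A3.

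\begin{theorem}\label{thm:main}
\textbf{(Uncalibrated rates)} Let $k\ge3$ and $N_w\ge2$ for all $w$. There is a constant $r_0=r_0(k,B)$ with the following properties.

(1) For every $\theta\in\Theta$ and all uncertainty vectors, the estimator of Section~\ref{sec:alg} satisfies
\[
\E\|\hat\theta-\theta\|_2^2\le C\,\psi(\|\theta\|_2,\Gamma)+C\,\one\{\|\theta\|_2<r_0\}.
\]

(2) For $0<\Gamma_0\le\frac12W\min_wN_w$,
\begin{align}
\risk(\Theta_r,\Gamma_0)&\asymp\psi(r,\Gamma_0)\qquad\text{whenever }2r_0\le r\le B\sqrt{d-1},\label{eq:local}\\
\risk(\Theta,\Gamma_0)&\asymp\min\Big\{d,\ 1+\frac{d^2+d^{3/2}W^{1/2}}{\Gamma_0}\Big\}.\label{eq:global}
\end{align}

(3) Neither hypothesis can be dropped. If $k=2$, or if $N_w=1$ for all $w$, then $\risk(\Theta,\Gamma_0)\asymp d$ for every $\Gamma_0$ as in (2).
\end{theorem}

\begin{remark}
Take $r^2\asymp d$. Until it reaches the trivial level $d$, the rate \eqref{eq:local} is the calibrated rate multiplied by $1+W/\Gamma_0$. Calibration is thus unnecessary once the average worker contributes a constant amount to $\Gamma$. This holds even if most workers are spammers, or if their systematic errors cancel in the pooled data. The extra factor has the same form as in Gaussian singular subspace estimation \cite{cai}.
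\end{remark}

\begin{remark}
In the worst case \eqref{eq:global}, the size of the crowd matters only when $W$ exceeds $d$. The term $1$ persists however many answers are collected, because one exceptional object judged by careless workers cannot be told from a less exceptional one judged by experts. With equal workloads, the restriction on $\Gamma_0$ omits only the top factor of two in its possible range.
\end{remark}

\section{Conclusions}\label{sec:end}
We have determined the minimax rates of DATELINE for a calibrated worker on any shuffled design in the $L$ semi-norm, and for an uncalibrated crowd on random lists. As in \cite{han}, the analysis concerns the first stage and does not use the structure of the network. The constants in Theorem~\ref{thm:main} depend on $k$, and its pilot searches a set of exponential size. A polynomial-time estimator with the same rate, the sharp dependence on $k$ without calibration, and uncalibrated rates on general hypergraphs remain open.

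\appendix
\subsection*{A0: Required Lemmas}
For $t\in[-B,B]^k$, the entries of $p=p(t)$ and of $u+Ap$ lie in $[e^{-2B}/k,e^{2B}/k]$. The Jacobian $\nabla p=\diag(p)-pp^\top$ has quadratic form $z\mapsto\min_s\sum_jp_j(z_j-s)^2$. Hence
\begin{equation}\label{eq:hess}
e^{-2B}M/k\preceq\nabla p\preceq e^{2B}M/k .
\end{equation}

\begin{lemma}\label{lem:one}
\textbf{(Rank-one structure)} We have $\E_0G_g=0$ and $\E_0G_gG_{g'}^\top=\langle g,g'\rangle M$. For a random list answered by worker $w$, the position $Y$ is uniform and independent of $b$, and $b$ has density $1+\beta_w^\top G_{f_\theta}\in[e^{-2B},e^{2B}]$ with respect to the uniform law. Consequently $\E G_g=\langle g,f_\theta\rangle\beta_w$ and $\E G_gG_g^\top\preceq e^{2B}\|g\|^2M$.
\end{lemma}
\begin{proof}
Under $\E_0$ the positions are exchangeable, and $\one^\top G_g=0$. So $\E_0G_g=0$ and $\E_0G_gG_{g'}^\top$ is a multiple of $M$, which its diagonal identifies. By \eqref{eq:model}, the probability of $(Y,b)$ is $\sum_j\eta_w^j\lambda_{b_j}/\lambda(S)$ divided by the number of lists. This does not depend on $Y$, and summing over $Y$ gives the density. \qed
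\end{proof}

\begin{lemma}\label{lem:geo}
\textbf{(Additive and interaction parts)} For $\theta,\theta'\in\Theta$ we have $\|x_\theta\|_\infty\le4k$ and
\begin{gather}
\tfrac12e^{-2B}|\theta-\theta'|\le\|x_\theta-x_{\theta'}\|\le\|f_\theta-f_{\theta'}\|\le C|\theta-\theta'|,\label{eq:bilip}\\
\|h_\theta-h_{\theta'}\|\le C(|\theta|+|\theta'|)\,|\theta-\theta'|.\label{eq:h}
\end{gather}
In particular, since $f_0=0$, we have $\|x_\theta\|\asymp\|f_\theta\|\asymp|\theta|$ and $\|h_\theta\|\le C|\theta|^2$.
\end{lemma}
\begin{proof}
For $z\perp\one$, direct computation gives $\|\iota z\|^2=\kappa|z|^2$ with $\kappa=\frac{(k-1)d}{k(d-1)}\in[\frac12,1]$. Also $\langle f_\theta,\iota z\rangle=\E_0f_\theta(b_0,S)z_{b_0}$. Hence $x_\theta=\iota z^*$ with $z^*_a=\kappa^{-1}\E_0[f_\theta(b_0,S)\mid b_0=a]$, and $\|x_\theta\|_\infty\le4k$.

For $z=\theta-\theta'$, inequality \eqref{eq:hess} gives $\langle f_\theta-f_{\theta'},\iota z\rangle\ge e^{-2B}\|\iota z\|^2$. This proves the first inequality in \eqref{eq:bilip}. The other two hold because $\Pi$ is a projection and $p$ is Lipschitz.

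For \eqref{eq:h}, let $F(t)=kp_0(t)-1$, $\varphi(s)=F(se_0)$ and $F_2(t)=F(t)-\sum_jF(t_je_j)$. For $j\ne0$ we have $F(se_j)=-\varphi(s)/(k-1)$. At $t=(\theta_{b_j})_j$ the subtracted sum is therefore $\frac k{k-1}\iota(\varphi(\theta))\in\mathcal A$, with $\varphi$ applied entrywise. Moreover $\partial_jF_2(t)=\partial_jF(t)-\partial_jF(t_je_j)$ is at most $C\sum_{l\ne j}|t_l|$ in absolute value. Thus
\[
|F_2(t)-F_2(t')|\le C\sum_{j\ne l}|t_j-t'_j|\,(|t_l|+|t'_l|).
\]
The law of $(b_j,b_l)$ has density at most $2$ with respect to two independent uniform objects. Taking $L^2$ norms and applying $I-\Pi$ proves \eqref{eq:h}. \qed
\end{proof}

\begin{lemma}\label{lem:rigid}
\textbf{(Separation of scale and quality)} Let $k\ge3$. There is $r_0\ge1$ such that, for all $\theta,\theta'\in\Theta$ with $\|\theta\|_2\ge r_0$ and all $s,s'\in\R$,
\[
|s|\,|\theta|\,|\theta-\theta'|\le C\big(|\theta'|\,\|s'x_{\theta'}-sx_\theta\|+\|s'h_{\theta'}-sh_\theta\|\big).
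\]
\end{lemma}
\begin{proof}
Rescale the scores so that $\lambda=\one+y$ and $\lambda'=\one+y'$ with $y,y'\perp\one$. This does not change $f_\theta$ or $f_{\theta'}$. The rescaled scores lie in $[e^{-2B},e^{2B}]$, and $\theta$ is the centred version of $\log\lambda$. Hence $|y-y'|\asymp|\theta-\theta'|$, $|y|\asymp|\theta|$ and $|y'|\asymp|\theta'|$. As $d\ge r_0^2/B^2$, we may assume $d>k$. Write $s'x_{\theta'}-sx_\theta=\iota z$ with $z\perp\one$, and $g=s'h_{\theta'}-sh_\theta$.

\emph{Exchanging one object.} Draw $k+1$ distinct objects uniformly: a tuple $R=(a,a',\dots)$ of length $k-1\ge2$, and two further objects $i,i'$. Put $S=R\cup\{i\}$, $\tilde S=R\cup\{i'\}$, $\partial g(S)=g(a,S)-g(a',S)$ and
\[
P=\frac{sk(y_a-y_{a'})}{\lambda(S)},\qquad q=\frac{\lambda(S)}{\lambda(\tilde S)}-1 .
\]
Define $P',q'$ in the same way from $s'$ and $\lambda'$. Evaluating $s'f_{\theta'}-sf_\theta=\iota z+g$ on the two sets gives
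\begin{align*}
P'-P&=z_a-z_{a'}+\partial g(S),\\
P'(1+q')-P(1+q)&=z_a-z_{a'}+\partial g(\tilde S).
\end{align*}
Eliminating $P'$, we get
\[
P(q'-q)=\partial g(\tilde S)-(1+q')\partial g(S)-q'(z_a-z_{a'}).
\]
Since $|q'|\le C|y'_i-y'_{i'}|\le C$, the right side has $L^2$ norm at most $C(\|g\|+|y'|\,|z|)$.

For the left side, let $\phi(S)=\lambda'(S)/\lambda(S)$, so that $q'-q=(1+q)(\phi(S)-\phi(\tilde S))/\phi(\tilde S)$. Let $t_R$ and $V_R$ be the mean and variance of $\phi(R\cup\{i\})$ over $i\notin R$. Let $\pi$ be the law of $R$ reweighted in proportion to $(y_a-y_{a'})^2$. As $\E(y_a-y_{a'})^2\ge2|y|^2$, the density of $\pi$ is at most $C/|y|^2$, and
\[
\E\,P^2(q'-q)^2\ge cs^2\,\E\,(y_a-y_{a'})^2V_R\ge cs^2|y|^2\,\E_\pi V_R .
\]
It remains to prove that $|y-y'|^2\le C\E_\pi V_R$.

\emph{Bounding the variance from below.} Write $y'=t_0y+y^\perp$ with $y^\perp$ orthogonal to $y$ and $\one$. For every $i\in[d]$ set $X_i=\lambda'(R)+\lambda'_i-t_R(\lambda(R)+\lambda_i)$. Then $X=y^\perp+(t_0-t_R)y+\mu_R\one$, where
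\begin{equation}\label{eq:mu}
\mu_R=y^\perp(R)+(t_0-t_R)(k+y(R))+k(1-t_0).
\end{equation}
For $i\notin R$ we have $X_i=\lambda(R\cup\{i\})(\phi(R\cup\{i\})-t_R)$. Treating the coordinates in $R$ separately,
\begin{align*}
|X|^2&=|y^\perp|^2+(t_0-t_R)^2|y|^2+\mu_R^2\\
&\le CV_R+\frac Cd\Big\{\sum_{i\in R}(y_i^\perp)^2+(t_0-t_R)^2+\mu_R^2\Big\}.
\end{align*}
The density bound gives $\E_\pi\sum_{i\in R}(y_i^\perp)^2\le C|y^\perp|^2/|y|^2$. Since $|y|\le C$, the expression in braces has $\pi$-mean at most $C\E_\pi|X|^2/|y|^2$. Now $d|y|^2\ge cr_0^2$, so for large $r_0$ this term can be absorbed, leaving $\E_\pi|X|^2\le C\E_\pi V_R$.

By \eqref{eq:mu}, $(1-t_0)^2$ is at most $C$ times the expression in braces. Therefore
\[
|y-y'|^2=|y^\perp|^2+(1-t_0)^2|y|^2\le C\E_\pi|X|^2\le C\E_\pi V_R,
\]
as required. \qed
\end{proof}

\begin{lemma}\label{lem:trunc}
\textbf{(Truncated products)} Let $\|g\|=1$. Let $U,V$ be independent, each equal to $n^{-1/2}$ times the sum of $G_g$ over $n$ answers of the same worker. Put $\tau=\|\E U\|_2^2$ and $\Lambda=\max\{\ell,C_0n/\|g\|_\infty^2\}$, where $\ell\ge1$ and $C_0=128k^2$. Then $\Var(U^\top V)\le C(1+\tau)$, and
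\[
\log\E\,e^{s\min\{U^\top V,\Lambda\}}\le s\tau+Cs^2(1+\tau)\qquad(0\le s\le c/\ell).
\]
\end{lemma}
\begin{proof}
Let $\mu=\E U$, $X=U-\mu$ and $X'=V-\mu$. The identity $U^\top V-\tau=\mu^\top(X+X')+X^\top X'$ and Lemma~\ref{lem:one} give the variance bound. The second claim is trivial if $\tau\ge\Lambda$. Otherwise $D=\min\{U^\top V,\Lambda\}-\tau$ satisfies $\E D\le0$, $D\le\Lambda$ and $|D|\le|U^\top V-\tau|$, and
\[
\E e^{sD}\le1+s^2\,\E D^2e^{sD_+}.
\]
If $\Lambda=\ell$, then $sD_+\le c$ and the claim follows.

If $\Lambda>\ell$, the summands of each coordinate of $X$ are bounded by $C/\sqrt\Lambda$. Bernstein's inequality gives $\Pr(\|X\|_2>t)\le C\exp(-c\min\{t^2,t\sqrt\Lambda\})$. Integrating this tail, with $\Lambda\ge1$, yields
\[
\E\|X\|_2^4\le C,\qquad \E e^{c\min\{\|X\|_2^2,\Lambda\}}\le C,\qquad
\E e^{\alpha\|X\|_2}\le Ce^{C\alpha^2}\quad(0\le\alpha\le c\sqrt\Lambda).
\]
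Furthermore
\[
D_+\le\sqrt\tau(\|X\|_2+\|X'\|_2)+\min\{\|X\|_2^2,\Lambda\}+\min\{\|X'\|_2^2,\Lambda\}.
\]
As $\tau<\Lambda$, independence and Cauchy-Schwarz give $\E e^{2sD_+}\le Ce^{Cs^2\tau}$ for $s\le c$. Also $\E D^4\le C(1+\tau)^2$. By Cauchy-Schwarz again, $\E e^{sD}\le1+Cs^2(1+\tau)e^{Cs^2\tau}\le e^{2Cs^2(1+\tau)}$. \qed
\end{proof}

\subsection*{A1: Proof of Theorem~\ref{thm:L}}
Let $K=\sum_iE_iME_i^\top=NL/k$ and $D=\diag(n_a)$. Then $0\preceq K\preceq D$ and $K_{aa}=(1-1/k)n_a$.

\paragraph{Upper Bound}
If $\gamma_\star=0$, use $\|\theta\|_K^2\le B^2\sum_an_a$. Otherwise we first check that $\E\tilde Y_i=E_i(p(E_i^\top\theta)-u)$, a vector that does not depend on the order of the list. For fixed lists this follows from $A^\dagger u=0$ and $A^\dagger A=M$. For shuffled lists it follows from $A^\top u=0$ and $\E\,PA^\top AP^\top=\gamma M$, where $P$ is a uniform permutation matrix.

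Thus $\xi=-\nabla\mathcal L(\theta)=\sum_i(\tilde Y_i-\E\tilde Y_i)$. Let $\Sigma$ be its covariance. Given the list, $\E e_{Y_i}e_{Y_i}^\top\preceq e^{2B}I/k$. Moreover $(A^\top A)^\dagger$ is circulant with trace $(k-1)/\gh$. Hence
\begin{equation}\label{eq:Sigma}
\Sigma\preceq\frac{CK}{k\gamma}\quad\text{(shuffled)},\qquad
\Sigma\preceq\frac{CK}{\gh}\ \text{ and }\ \Sigma_{aa}\le\frac{Cn_a}{k\gh}\quad\text{(fixed)}.
\end{equation}
Let $\theta^H$ equal $\theta$ on $H$ and $0$ elsewhere. Expanding both sides of $\mathcal L(\tilde\theta)\le\mathcal L(\theta^H)$ around $\theta$ and using \eqref{eq:hess}, we obtain
\[
c\|\tilde\theta-\theta\|_K^2\le C\|\theta^H-\theta\|_K^2+k\,\xi^\top(\tilde\theta-\theta^H).
\]
With $\Xi=\sup\{\xi^\top z:z\in\R^H,\|z\|_K\le1\}$, it follows that
\begin{equation}\label{eq:oracle}
\|\tilde\theta-\theta\|_K^2\le C\sum_{a\notin H}n_a+Ck^2\Xi^2 .
\end{equation}
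Let $d_H$ be the size of $H$. Choose a basis $(z_j)$ of $\R^H$ that is $D$-orthonormal and $K$-orthogonal, and put $\kappa_j=\|z_j\|_K^2\le1$. Since $\xi$ is orthogonal to the kernel of $K$, we have $\E\Xi^2=\sum_{\kappa_j>0}z_j^\top\Sigma z_j/\kappa_j$. For shuffled lists this is at most $Cd_H/(k\gamma)$.

For fixed lists, $\sum_j(1-\kappa_j)=d_H/k$, so at most $2d_H/k$ indices have $\kappa_j<1/2$. By \eqref{eq:Sigma} each contributes at most $C/\gh$. The other indices together contribute at most $2\sum_jz_j^\top\Sigma z_j=2\sum_{a\in H}\Sigma_{aa}/n_a\le Cd_H/(k\gh)$. In both designs, \eqref{eq:oracle} gives $\E\|\tilde\theta-\theta\|_K^2\le C\sum_a\min\{n_a,k/\gamma_\star\}$. Centring does not change this loss.

\paragraph{Lower Bound}
We use the van Trees argument \cite{gill}; degree-based bounds of this kind appear for noiseless rankings in \cite{hajek}. Condition on the displayed lists. Draw the coordinates of $\vartheta$ independently with density $\frac2B\cos^2(\pi t/B)$ on $[-B/2,B/2]$, and let $\theta\in\Theta$ be $\vartheta$ minus its mean. The two vectors give the same law to the data.

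Every column of $A$ has norm $\|\eta-u\|_2\le\sqrt\gamma$. So the derivative $p_lA(e_l-p)$ of $u+Ap$ in coordinate $l$ has squared norm at most $C\gamma/k^2$, and one answer has Fisher information at most $C\gamma/k$ about each of its objects. Let $s_a$ be the derivative in $\vartheta_a$ of the logarithm of the joint density of $\vartheta$ and the data. Then $\E s_a^2\le C(1+\gamma n_a/k)$, and integration by parts gives $\E(\hat\theta-\vartheta)s_a=e_a$. Applying Cauchy-Schwarz to each column of a $d\times d$ matrix $F$, we get
\begin{equation}\label{eq:vt}
\E\|F^\top(\hat\theta-\vartheta)\|_2^2\ge c\sum_a\frac{F_{aa}^2}{1+\gamma n_a/k}.
\end{equation}
Take $F=D^{1/2}\bar K^{1/2}$ with $\bar K=D^{-1/2}KD^{-1/2}\preceq I$. Then $FF^\top=K$, so the left side is $\E\|\hat\theta-\theta\|_K^2$. Since $\bar K^{1/2}\succeq\bar K$, we have $F_{aa}\ge\sqrt{n_a}/2$. This proves (2).

For (3), take $J=(d-1)/(k-1)$ lists that share one object and are otherwise disjoint, and repeat each $N/J$ times. The $J$ vectors $ME_j^\top\theta$ are linear coordinates for $\theta$, and the loss is $k/J$ times the sum of their squared errors. At $\theta=0$ the Fisher information is block diagonal with blocks $NA^\top A/(Jk)$. In a smooth parametric model, the local asymptotic minimax theorem \cite[Theorem~8.11]{vaart} bounds the limiting rescaled risk below by the expected loss of a centred Gaussian vector whose covariance is the inverse information per observation. Here this equals $(k/J)\cdot J\cdot Jk\tr(A^\top A)^\dagger=k^2(d-1)/\gh$. \qed

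\subsection*{A2: Proof of Theorem~\ref{thm:two}}
\paragraph{Upper Bound}
For (1), combine Theorem~\ref{thm:L} with $\|z\|_L^2\ge\mu_2(L)\|z\|_2^2$ for $z\perp\one$ and with $\Phi(t)\le k^2\min\{1,d/(Nt)\}$. For (2), the estimate $0$ has loss at most $B^2d$. If $\Gamma>0$, define $\hat x\in\mathcal A$ by $\langle\hat x,g\rangle=\Gamma^{-1}\sum\beta_w^\top G_g(b)$ for $g\in\mathcal A$, summing over all answers. By Lemma~\ref{lem:one}, $\E\hat x=x_\theta$ and $\E\|\hat x-x_\theta\|^2\le e^{2B}d/\Gamma$. By the first inequality in \eqref{eq:bilip}, a minimizer of $\|x_\vartheta-\hat x\|$ over $\Theta$ has risk at most $Cd^2/\Gamma$.

\paragraph{Lower Bound}
Use \eqref{eq:vt} with $F=I-\one\one^\top/d$, whose left side is then at most $\E\|\hat\theta-\theta\|_2^2$. Since $\sum_an_a=Nk$, Jensen's inequality gives the lower bound $cd/(1+N\gamma/d)$. For a crowd, $\gamma n_a$ is replaced by the total quality of the answers that involve $a$. These totals sum to $k\Gamma$, and the same argument applies. \qed

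\subsection*{A3: Proof of Theorem~\ref{thm:main}}
\paragraph{Upper Bound}
Put $r=\|\theta\|_2$, $\sigma=\|x_\theta\|\asymp r/\sqrt d$, $T=\Gamma\sigma^2$ and $\nu=(T+W)/T^2$. Then
\[
\psi(r,\Gamma)\asymp r^2\min\{1,d\nu\}.
\]
Note that $d\nu\ge c$ if $T\le C\Delta$, and that $d\nu\le2$ if $T\ge\Delta$. Write $x_\theta=\rho v$ with $v\in\mathcal A$, $\|v\|=1$ and $\rho=\pm\sigma$; we choose the sign later. Condition on the assignment to folds, and put $T_l=\sigma^2\sum_wn_{wl}\gamma(\eta_w)\le T$.

We take $C_0=128k^2$. The constant $\epsilon\le1/48$ is fixed in Step~4, using only Lemmas~\ref{lem:geo} and~\ref{lem:rigid}. After it we fix $\ell_0$, $C_2$ and $C_1$, in this order.

\emph{Step 1: the pilot statistic.} A volume bound gives $\log\#\mathcal N\le Cd$. For $g\in\mathcal N$, the quantities $\tau_w$ of Lemma~\ref{lem:trunc} sum to $T_1\langle g,v\rangle^2$. By that lemma and Markov's inequality, with probability at least $1-e^{-t}$,
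\[
Q(g)\le T_1\langle g,v\rangle^2+Cs(W+T_1)+t/s .
\]
Take $s=c/\ell$ so small that $Cs\le\epsilon^2/2$, and $t=\log\#\mathcal N+d+s\epsilon^2T_1/2$. Since $W/\ell\le\Delta$ and $d\ell\le C\Delta$, with probability at least $1-e^{-d-cT_1/\ell}$,
\begin{equation}\label{eq:up}
Q(g)\le T_1(\langle g,v\rangle^2+\epsilon^2)+C'\Delta\qquad\text{for all }g\in\mathcal N .
\end{equation}

Suppose $T_1>0$. Every unit vector of $\mathcal A$ has sup norm in $[1,3\sqrt d]$. So some $g^*\in\mathcal N$ has $\|g^*-v\|\le\epsilon$ and $\|g^*\|_\infty\le2\|v\|_\infty\le8k/\sigma$. For $g^*$, the truncation level of worker $w$ satisfies $\Lambda_w\ge\max\{\ell,2\tau_w\}$. Since $(t-\Lambda_w)_+\le2(t-\tau_w)^2/\ell$ for all real $t$, truncation lowers the mean of $Q(g^*)$ by at most $C(W+T_1)/\ell$. Choose $\ell_0\ge1$ so that this is at most $\epsilon^2T_1+C\Delta$. Truncation does not increase variances, and $\langle g^*,v\rangle^2\ge1-\epsilon^2$. By Chebyshev's inequality, with probability at least $1-C(W+T_1)/T_1^2$,
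\begin{equation}\label{eq:low}
Q(g^*)\ge T_1(1-3\epsilon^2)-C'\Delta ,
\end{equation}
after enlarging $C'\ge1$ if needed. Set $C_2=90C'/\epsilon^2$ and $C_1=2C_2+C'$.

\emph{Step 2: weak and strong signals.} If $T<C_2\Delta$, then by \eqref{eq:up} all five runs return $0$ with probability at least $1-5e^{-d}$. The risk is at most $r^2+Cde^{-d}\le r^2+C$. Since $d\nu\ge c$ and $r_0\ge1$, this proves (1) in this case.

From now on let $T\ge C_2\Delta$. Each $\sum_wn_{wl}\gamma(\eta_w)$ is a sum of independent variables in $[0,1]$, with mean at least $\Gamma/45$. By the Chernoff bound, $T_l\ge T/90$ for all $15$ folds, except with probability $15e^{-c\Gamma}\le C/T\le C\nu$. Fix such an assignment and consider one run.

We have $e^{-cT_1/\ell}\le C\ell^2/T^2\le C\nu$. So \eqref{eq:up} and \eqref{eq:low} both hold with probability at least $1-C\nu$, and then
\[
1-4\epsilon^2\le\hat T/T_1\le\langle\hat g,v\rangle^2+2\epsilon^2 .
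\]
Condition on such an outcome of fold 1. We get $\hat T\asymp T$, and we can choose the sign of $v$ so that $\|\hat g-v\|\le4\epsilon$. Define
\[
\omega_0=d^{-1/2}\,\one\{r<r_0\},\qquad \omega=r\sqrt\nu+\omega_0 .
\]
Then $\sqrt\nu\le C\omega$, and our goal is $\E|\hat\theta-\theta|^2\le C\omega^2$. If the run stops at the pilot, then $T\le C\Delta$, and its error is $|\theta|\le Cr\sqrt\nu\le C\omega$. In Steps 3--5 we suppose that it continues, so that $\delta\asymp\sqrt\nu$.

\emph{Step 3: the direction.} Put $m=h_\theta/\rho$, so $\|m\|\le C\sigma$. For $l=2,3$, Lemma~\ref{lem:one} gives $\E Z_l=\alpha_l(v+m)$ with $\alpha_l=T_l\langle\hat g,v\rangle\asymp T$. Expanding the products as in Lemma~\ref{lem:trunc} and using $\|f_\theta\|\le C\sigma$ gives $\Var\langle Z_l,g\rangle\le C(W+T)\|g\|^2$. Thus
\begin{equation}\label{eq:Z}
Z_l=\alpha_l(v+m+\xi_l),\qquad \E\langle\xi_l,g\rangle^2\le C\nu\|g\|^2\quad(g\in\mathcal H).
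\end{equation}
When defined, $\Pi Z_2/\|\Pi Z_2\|$ is within $2\|\Pi\xi_2\|$ of $v$, and it is replaced by $\hat g$ only when $\hat g$ is closer to $v$. When it is undefined, $\|\Pi\xi_2\|=1$. Hence $\chi_1=\|\hat v-v\|$ satisfies $\chi_1\le12\epsilon$ and $\E\chi_1^2\le4\E\|\Pi\xi_2\|^2\le Cd\nu$.

\emph{Step 4: the candidates.} Abbreviate $x_j=x_{\theta^{(j)}}$ and $h_j=h_{\theta^{(j)}}$, and define the orthogonal sum
\[
R_j=(x_j-\rho_j\hat v)+(h_j/\rho_j-m).
\]
We claim that, for every $j$,
\begin{equation}\label{eq:A}
|\theta^{(j)}-\theta|+|\rho_j-\rho|\le C(\|R_j\|+\sigma\chi_1+\omega_0).
\end{equation}
Comparing $\theta^{(j)}$ with $\vartheta=0$ gives $\|x_j\|\le2|\rho_j|$, so $|\theta^{(j)}|\le C|\rho_j|$. Let
\[
D=\|x_j-\rho_jv\|+\|h_j/\rho_j-m\|\le2\|R_j\|+\sigma\chi_1+12\epsilon|\rho_j-\rho| .
\]
If $r\ge r_0$, Lemma~\ref{lem:rigid} with $s=1/\rho$ and $s'=1/\rho_j$ gives $|\theta^{(j)}-\theta|\le CD$. If both $r$ and $\|\theta^{(j)}\|_2$ are below $r_0$, then $|\theta^{(j)}-\theta|\le C\omega_0$. If $r<r_0\le\|\theta^{(j)}\|_2$, Lemma~\ref{lem:rigid} for the pair $(\theta^{(j)},0)$ gives
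\[
|\theta^{(j)}|^2\le C\|h_j\|\le C|\rho_j|(D+\|m\|)\le C(|\theta^{(j)}|+D)(D+\omega_0),
\]
so $|\theta^{(j)}|\le C(D+\omega_0)$. In every case $|\theta^{(j)}-\theta|\le C(D+\omega_0)$. Consequently $|\rho_j-\rho|\le D+\|x_j-x_\theta\|\le C(D+\omega_0)$. These constants do not involve $\epsilon$. We fix $\epsilon$ small enough to absorb the term $12\epsilon|\rho_j-\rho|$, which proves \eqref{eq:A}.

Let $j_*$ be an index for which $\rho_{j_*}$ has the sign of $\rho$ and $\sigma\le|\rho_{j_*}|\le\sigma+\delta$. It exists because $0<\sigma\le k$. Comparing $\theta^{(j_*)}$ with $\vartheta=\theta$ gives
\[
\|x_{j_*}-\rho_{j_*}\hat v\|\le\|x_\theta-\rho_{j_*}\hat v\|\le\delta+\sigma\chi_1 .
\]
So $|\theta^{(j_*)}-\theta|\le C(\delta+\sigma\chi_1)$ by \eqref{eq:bilip}. Using \eqref{eq:h} and $|\theta|+|\theta^{(j_*)}|\le C|\rho_{j_*}|$, we conclude that
\begin{equation}\label{eq:B}
\|R_{j_*}\|\le\delta+\sigma\chi_1+\frac{\|h_{j_*}-h_\theta\|}{|\rho_{j_*}|}+\frac{\delta\|h_\theta\|}{\sigma^2}\le C(\delta+\sigma\chi_1).
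\end{equation}

\emph{Step 5: the scale.} Let $g_j$ be the unit vector along $R_j-R_{j_*}$, or $0$ if that vector vanishes. The vectors $g_j$ and $\hat v$ do not depend on fold 3. Put $\chi_2=|\langle\xi_3,\hat v\rangle|$ and $\xi^\perp=\xi_3-\Pi\xi_3$. By \eqref{eq:Z}, $\chi_2\le1/4$ with probability at least $1-C\nu$. In that event $\hat m=\kappa(m+\xi^\perp)$, where $\kappa=1/\langle v+\xi_3,\hat v\rangle$ satisfies $|\kappa-1|\le2(\chi_1+\chi_2)\le1$.

The selected index $\hat\jmath$ minimizes $\|R_j-(\hat m-m)\|^2$. Comparing it with $j_*$ gives
\[
\|R_{\hat\jmath}-R_{j_*}\|\le2\langle g_{\hat\jmath},\,\hat m-m-R_{j_*}\rangle .
\]
Together with \eqref{eq:A} and \eqref{eq:B}, this yields
\begin{equation}\label{eq:C}
|\theta^{(\hat\jmath)}-\theta|+|\rho_{\hat\jmath}-\rho|\le C_3\big(\delta+\sigma(\chi_1+\chi_2)+\omega_0+|\langle\xi^\perp,g_{\hat\jmath}\rangle|\big).
\end{equation}
For $t\ge1$, \eqref{eq:Z} and a union bound give
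\[
\Pr\big(\exists j:\ C_3|\langle\xi^\perp,g_j\rangle|>t\delta+|\rho_j-\rho|\big)\le\sum_{j\in\mathbb Z}\frac{C\nu}{(t\delta+|j\delta-\rho|)^2}\le\frac Ct .
\]
Also $\Pr(\chi_1+\chi_2>t\sqrt{d\nu})\le C/t^2$. Outside these events the term $|\rho_{\hat\jmath}-\rho|$ cancels from \eqref{eq:C}, leaving $|\theta^{(\hat\jmath)}-\theta|\le Ct\omega$. Counting the exceptional outcomes of fold 1, a run has error above $Ct\omega$ with probability at most $C/t+C\nu$.

\emph{Step 6: the median.} Given the assignment, the five runs are independent. Suppose that three results are within $s$ of $\theta$. Then the output has two other results within $2s$ of it. One member of this triple is within $s$ of $\theta$, so the output is within $3s$. Hence, including the exceptional assignments,
\[
\Pr(|\hat\theta-\theta|>Ct\omega)\le Ct^{-3}+C\nu\qquad(t\ge1).
\]
Since $|\hat\theta-\theta|\le2B$, integration gives $\E|\hat\theta-\theta|^2\le C(\omega^2+\nu)\le C\omega^2$. This proves (1).

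The upper bound in \eqref{eq:local} follows at once. The one in \eqref{eq:global} follows from $r^2\le B^2d$ and
\[
\psi(r,\Gamma)\le\frac{d^2}\Gamma+\min\Big\{r^2,\frac{d^3W}{r^2\Gamma^2}\Big\}\le\frac{d\Delta}\Gamma .
\]

\paragraph{Lower Bound}
\emph{A random crowd.} Independently for each worker, let
\[
\eta_w=u+I_w\kappa_w(e_{J_w}-u),\qquad \kappa_w^2=\frac{2\Gamma_0}{WN_w}\le1,
\]
where $I_w\in\{0,1\}$ and $J_w\in\mathbb Z_k$ are independent and uniform. Then $\E\beta_w=0$ and $\|\beta_w\|_2\le\kappa_w$. Also $\Gamma=(2\Gamma_0/W)\sum_wI_w\ge\Gamma_0$ with probability at least $1/2$. By Lemma~\ref{lem:one} the rotated lists are sufficient, and those of worker $w$ have the mixture density
\[
q_\theta=\E_{\beta}\prod_{i=1}^{N_w}\big(1+\beta^\top G_{f_\theta}(b^{(i)})\big)\ge\tfrac12 .
\]
The last inequality comes from the event $I_w=0$.

Let $0<r\le B\sqrt{d-1}$, and let $\theta,\theta'\in\Theta$ have Euclidean norm at most $r$. Write $f=f_\theta$ and $f'=f_{\theta'}$. Their norms are at most $\bar\sigma=Cr/\sqrt d$. Put $\tau=2\Gamma_0\bar\sigma^2/W$. For an independent copy $\beta'$ of $\beta$, Lemma~\ref{lem:one} gives $\E_0q_\theta q_{\theta'}=\E(1+\beta^\top\beta'\langle f,f'\rangle)^{N_w}$. The linear term in the binomial expansion vanishes, so
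\begin{align*}
D_{KL}(q_\theta\|q_{\theta'})\le2\E_0(q_\theta-q_{\theta'})^2
&=2\sum_{n\ge2}\binom{N_w}n\E(\beta^\top\beta')^n\,\|f^{\otimes n}-(f')^{\otimes n}\|^2\\
&\le\frac{2\|f-f'\|^2}{\bar\sigma^2}\sum_{n\ge2}\frac{n^2\tau^n}{n!}.
\end{align*}
Here we used $\|f^{\otimes n}-(f')^{\otimes n}\|\le n\bar\sigma^{n-1}\|f-f'\|$. For $\tau\le1$ the series is at most $C\tau^2$. For every $\tau$, convexity of the divergence and Lemma~\ref{lem:one} give the alternative bound $e^{2B}N_w\kappa_w^2\|f-f'\|^2=e^{2B}\tau\|f-f'\|^2/\bar\sigma^2$. Summing over workers and using \eqref{eq:bilip}, the laws $\mathbb P_\theta$ of all the data satisfy
\begin{equation}\label{eq:KL}
D_{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le CW\min\{\tau,\tau^2\}\frac{\|\theta-\theta'\|_2^2}{r^2}\le\frac{Cd\,\|\theta-\theta'\|_2^2}{\psi(r,\Gamma_0)} .
\end{equation}

\emph{A packing.} Let $d'=\lfloor d/2\rfloor$. Consider the unit vectors $(s,-s)/\sqrt{2d'}$ with $s\in\{\pm1\}^{d'}$, padded with a zero if $d$ is odd. The Gilbert-Varshamov bound provides at least $e^{d'/8}$ sign vectors at mutual Hamming distance at least $d'/4$. The corresponding unit vectors $z^{(j)}$ are at mutual distance at least $1$. Put
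\[
\theta^{(j)}=\tfrac34rz^{(1)}+\alpha z^{(j)},\qquad \alpha=c_1\sqrt{\psi(r,\Gamma_0)}\le r/4 .
\]
These points lie in $\Theta_r$. Choose one uniformly, independently of the crowd. By \eqref{eq:KL}, its mutual information with the data is at most $Cc_1^2d$. By Fano's inequality, every estimator has error at least $\alpha/2$ with probability at least $1-8(Cc_1^2d+\log2)/d'$. This is at least $3/4$ if $c_1$ is small and $d\ge d_0$, for a constant $d_0$. With probability at least $1/4$, this error occurs and $\Gamma\ge\Gamma_0$. Hence
\[
\risk(\Theta_r,\Gamma_0)\ge c\,\psi(r,\Gamma_0)\qquad(d\ge d_0,\ 0<r\le B\sqrt{d-1}).
\]
Taking $r_0\ge B\sqrt{d_0}$ completes the proof of \eqref{eq:local}. For $r^2=\min\{B^2(d-1),d\Delta/\Gamma_0\}$ we have $\psi(r,\Gamma_0)\ge r^2/2$. Thus $\risk(\Theta,\Gamma_0)\ge c\min\{d,d\Delta/\Gamma_0\}$ when $d\ge d_0$.

\emph{Indistinguishable pairs.} For a set $O$ of objects and $0\le t\le B$, let $\theta(t)\in\Theta$ be $t\one_O$ minus its mean. If $O$ is a singleton, or if $k=2$, then
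\[
f_{\theta(t)}=\tfrac k{k-1}\varphi(t)\,\iota\one_O,\qquad \varphi(t)=\frac{ke^t}{e^t+k-1}-1 .
\]
Choose $t_1\in(0,B)$ with $\varphi(t_1)=\varphi(B)/\sqrt2$. By Lemma~\ref{lem:one}, the data have the same law under $\theta(t_1)$ with all $\eta_w=e_0$ as under $\theta(B)$ with all $\eta_w=u+(e_0-u)/\sqrt2$. Both crowds have $\Gamma\ge\Gamma_0$. Therefore $\risk(\Theta,\Gamma_0)\ge\frac14\|\theta(B)-\theta(t_1)\|_2^2$.

A singleton $O$ gives $\risk(\Theta,\Gamma_0)\ge c$. This supplies the term $1$ in \eqref{eq:global} and also covers $d<d_0$. For $k=2$, a set $O$ of size $\lfloor d/2\rfloor$ gives $\risk(\Theta,\Gamma_0)\ge cd$.

Finally, let $N_w=1$ for all $w$, and take $\eta_w=e_{J_w}$ with independent uniform $J_w$. Then $\Gamma=W$, and the mixture law of the data does not depend on $\theta$. So the risk is at least a quarter of the squared diameter of $\Theta$, which has order $d$. The estimate $0$ gives the matching upper bounds in (3). \qed

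\end{document}
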